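# Finding near-optimal pairs for biquadratic optimization over unit spheres: a square-root ratio in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to find a good feasible pair for minimizing a biquadratic form over the unit spheres of $\mathbb R^n$ and $\mathbb R^m$, where $n\le m$. For every fixed $\epsilon>0$ we give a randomized $\Omega(n^{-1/2-\epsilon})$-approximation algorithm that runs in time $\exp(O(m^\epsilon))$ in the real-number model. Error is measured against the range of the objective. For $m=n$, the best ratio we know of for producing a feasible pair within this time was $n^{-1+\epsilon}$. The algorithm is not polynomial time. It consists of independent polynomial time trials, each succeeding with probability at least $\exp(-O(m^\epsilon))$. The proof shows that a matrix relaxation with a small reward for rank has a near-optimal solution that is correlated with one of polynomially many explicit spectral projectors. The method extends to multilinear forms of any fixed order.

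**Key words.** biquadratic optimization, approximate solution, tensor spectral norm, Kronecker power, subexponential algorithm

**AMS subject classifications.** 90C26, 90C59, 15A69

## 1. Introduction

Consider the problem

$$\min\ b(x,y)=\sum_{i,k=1}^n\sum_{j,l=1}^m b_{ijkl}x_iy_jx_ky_l\quad\text{subject to}\quad\|x\|=\|y\|=1,\tag{1.1}$$

where $b_{ijkl}=b_{kjil}=b_{ilkj}$ and, after exchanging $x$ and $y$ if needed, $n\le m$. Let $p_{\min}$ and $p_{\max}$ be the extreme values of $b$ on the feasible set. As in Ling, Nie, Qi, and Ye [13], a *$\rho$-approximation algorithm* returns a feasible pair with

$$b(x,y)-p_{\min}\le(1-\rho)(p_{\max}-p_{\min}).$$

Throughout, $S\in E_1\otimes\cdots\otimes E_k$ denotes a real tensor with $\dim E_i=n_i$, and $N=n_1\cdots n_k$ is its size. Its Frobenius norm is $\|S\|_F$, and $\|S\|$ is the maximum of $|S(u_1,\dots,u_k)|$ over unit vectors. For matrices, $\|\cdot\|_q$ is the Schatten norm, and projectors are orthogonal. The Kronecker product $U\boxtimes V$ of two tensors of order $k$ is their tensor product with corresponding modes merged. The power $S^j=S\boxtimes\cdots\boxtimes S$ has $j$ factors, called *layers*. We write

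$$S[A_1,\dots,A_k]=\langle S,(A_1\otimes\cdots\otimes A_k)S\rangle .$$

This is multilinear in the $A_i$ and monotone on positive semidefinite (PSD) arguments. Running times count real arithmetic operations, with exact singular value decompositions and Gaussian sampling allowed. Constants depend only on $k$ and fixed accuracy parameters unless stated otherwise.

Theorem 3.2 of [13] achieves $\rho=1/(2m^2)$ in polynomial time. He, Li, and Zhang [7] raised this to order $1/n$, and So [15] to order $(\log n)/n$. With more time, the method of Bhattiprolu et al. [3] gives order $q/n$ in time $n^{O(q)}$ for $m=n$; see also [10, 12]. Reaching $n^{-1/2}$ in this way takes time $\exp(\Omega(\sqrt n))$. The ratio $n^{-1/2}$ is attained in polynomial time for special quartic forms, namely those with nonnegative coefficients [3] and sums of fourth powers [9]. Sum of squares lower bounds for random tensors [8] and a conditional hardness result [16] suggest that $n^{-1/2}$ is the barrier for general forms.

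**Contributions.** Our main result is Theorem 4.3. For every fixed $\epsilon>0$, problem (1.1) has a randomized algorithm with

$$\rho=\Omega(n^{-1/2-\epsilon})\quad\text{and running time}\quad\exp(O(m^\epsilon)).$$

It applies to every biquadratic form and returns an actual feasible pair. We do not obtain this ratio in polynomial time.

In section 2 we introduce a matrix relaxation that rewards rank, and we show that Kronecker powers improve it by at most a constant factor per layer. Without the reward, this is the multiplicativity of $\|T\boxtimes\overline T\|$ proved recently in [6]. We need the rewarded version and give a full proof.

In section 3 we show that a near-optimal solution of the relaxation is correlated with an explicitly computable projector. This is the central step.

In section 4 we recover such a solution by Gaussian contractions and round it. Open problems are listed in section 5.

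## 2. A matrix relaxation and its Kronecker powers

For $0\le\delta\le\frac12$, put $1/q_1=\frac12-\delta$ and $q_2=\dots=q_k=2$, and define

$$g_\delta(S)=\max\{S[A_1,\dots,A_k]:A_i\succeq0,\ \|A_i\|_{q_i}\le1\},\qquad G_\delta(S)=\sup_j g_\delta(S^j)^{1/j}.$$

The sequence $g_\delta(S^j)$ is supermultiplicative and at most $\|S\|_F^{2j}$, so the supremum is a finite limit. A positive $\delta$ favors matrices $A_1$ of large rank. By polar decomposition and the Cauchy–Schwarz inequality, arbitrary matrices satisfy

$$|S[Z_1,\dots,Z_k]|\le g_\delta(S)\prod_i\|Z_i\|_{q_i}.\tag{2.1}$$

Comparing Schatten norms, and testing with rank-one and identity matrices, gives

$$\|S\|^2\le G_0(S)\le G_\delta(S)\le n_1^\delta G_0(S),\tag{2.2}$$

$$\|S\|_F^2\le N^{1/2}G_0(S),\qquad\|S\|_F^2\le(N/n_1)^{1/2}G_{1/2}(S).\tag{2.3}$$

Let $Q$ be a projector of rank $r$ on $E_i^{\otimes j}$. The *restriction* $S_Q$ is $S^j$ with $Q$ applied in mode $i$, regarded as a tensor whose $i$th space is the range of $Q$. Its size is at most $N^j$, and

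$$G_\delta(S_Q)\le G_\delta(S)^j,\qquad G_{1/2}(S_Q)\le r^{1/2-\delta}G_\delta(S)^j\ \ \text{if }i=1.\tag{2.4}$$

**Theorem 2.1.** *For every real tensor $T$ of order $k$ and every $0\le\delta<\frac12$, we have $G_\delta(T)\le2^kg_\delta(T)$.*

A Hermitian $A\succeq0$ satisfies $A\preceq2\operatorname{Re}A$ and $\|\operatorname{Re}A\|_q\le\|A\|_q$. It therefore suffices to prove $G_\delta(T)=g_\delta(T)$ when Hermitian matrices are allowed in both definitions. For the rest of this section we work over $\mathbb C$ and drop the subscript $\delta$.

A *state* is a PSD matrix of trace one, and subscripts denote partial traces onto the indicated factors. We write $H$, $\mathrm I$, and $D(\cdot\|\cdot)$ for von Neumann entropy, mutual information, and relative entropy, in bits. Besides strong subadditivity, Pinsker's inequality, and Uhlmann's theorem [17], we use three published facts.

- **(F1)** [18] If two states on $K\otimes L$ differ by at most $2t$ in trace norm, with $t\le1$, then their conditional entropies $H(K|L)$ differ by at most $2t\log_2\dim K+(1+t)h_2(\frac t{1+t})$. Here $h_2$ is the binary entropy. This bound is concave in $t$ and vanishes at $t=0$.
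- **(F2)** [11] If $D(\sigma\|\omega)\le d$ and $0<\xi<1$, there is a state $\sigma'$ with squared fidelity at least $1-\xi$ to $\sigma$ such that $\sigma'\preceq(1-\xi)^{-1}2^{(d+1)/\xi}\omega$.
- **(F3)** [1] For $A,B\succeq0$ and $q\ge1$, we have $\|A^{1/q}-B^{1/q}\|_q\le\|A-B\|_1^{1/q}$.

The first lemma separates two groups of layers. It is in the spirit of the completely bounded norm estimates of [5].

**Lemma 2.2.** *Let $U$ and $V$ have mode spaces $K_i$ and $L_i$. Let $\sigma_i$ be states on $K_i\otimes L_i$, and suppose $(\sigma_i)_{K_i}\preceq\omega_i$. Then*

$$(U\boxtimes V)[\sigma_1^{1/q_1},\dots,\sigma_k^{1/q_k}]\le U[\omega_1^{1/q_1},\dots,\omega_k^{1/q_k}]\,G(V).$$

*Proof.* By continuity we may assume $\omega_i\succ0$. Put

$$Y_i=\omega_i^{-1/(2q_i)}\sigma_i^{1/q_i}\omega_i^{-1/(2q_i)},\qquad M=(I\otimes V)^*\Big(\bigotimes_iY_i\Big)(I\otimes V).$$

Then $M$ is a PSD matrix on $\bigotimes_iK_i$. The left side of the lemma is at most $\|M\|_\infty U[\omega_1^{1/q_1},\dots,\omega_k^{1/q_k}]$, so we must show $\|M\|_\infty\le G(V)$.

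For an integer $s\ge1$,

$$\operatorname{Tr}M^s=V^s[Z_1,\dots,Z_k],\qquad Z_i=\operatorname{Tr}_{K_i}\big(Y_i^{(1)}\cdots Y_i^{(s)}\big),$$

where $Y_i^{(t)}$ acts on $K_i$ and the $t$th copy of $L_i$. Fix $i$ and omit it from the notation. Put $W(z)=\omega^{-z}\sigma^z$, with powers of $\sigma$ taken on its support, and $\Phi(z)=W^{(1)}(z)\cdots W^{(s)}(z)$. The partial trace over $K$ is invariant under similarity by matrices on $K$. Hence $Z=\operatorname{Tr}_K\Phi(1/q)$.

If $\operatorname{Re}z=0$, then $\|\Phi(z)\|_\infty\le1$. If $\operatorname{Re}z=\frac12$, then

$$\operatorname{Tr}_L\big(W(z)W(z)^*\big)=\omega^{-z}\sigma_K\omega^{-\bar z}\preceq I,$$

and tracing out the copies of $L$ from last to first gives $\|\Phi(z)\|_2^2\le\dim K$. Since $q\ge2$, the three-lines theorem for Schatten norms yields $\|\Phi(1/q)\|_q\le(\dim K)^{1/q}$. Thus $\|Z\|_q\le(\dim K)^2$.

By (2.1), $\|M\|_\infty^s\le G(V)^s\prod_i(\dim K_i)^2$. Let $s\to\infty$. ∎

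The second lemma uses conditioning on local measurements, as in Brandão and Harrow [4].

**Lemma 2.3.** *Fix $n_1,\dots,n_k$ and $\eta>0$. There is $\lambda>0$ such that the following holds for infinitely many $j$. Given states $\sigma_i$ on $(\mathbb C^{n_i})^{\otimes j}$, there are sets of layers $J_0\subset J\subsetneq\{1,\dots,j\}$ with $\ell=|J|\ge\lambda j$ and $|J_0|\le\eta\ell$, and states*

$$\omega_i=\sum_z\pi_{i,z}\,F_{i,z}\otimes\omega_{i,z}\qquad\text{with}\qquad\sum_iD\big((\sigma_i)_J\,\|\,\omega_i\big)\le\eta\ell.$$

*Here $\pi_i$ is a probability vector, the $F_{i,z}$ project onto the vectors of a product orthonormal basis on $J_0$, and each $\omega_{i,z}$ is a product of single-layer states on $J\setminus J_0$.*

*Proof.* Let $\Lambda$, $B$, and $\Gamma\ge\Lambda+2$ be large integers, and let $j=w\Gamma^B+1$ with $w\ge1$ an integer. Order the layers at random. Let $d_i(c)$ be the expected entropy, in $\sigma_i$, of layer $c+1$ conditioned on layers $1,\dots,c$. By strong subadditivity $d_i$ is nonincreasing, and $|d_i|\le\log_2n_i$. So some $c\in\{w,w\Gamma,\dots,w\Gamma^{B-1}\}$ satisfies

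$$\sum_i\big(d_i(c)-d_i(\Gamma c)\big)\le2(\log_2N)/B.\tag{2.5}$$

Put $s=\Lambda c$ and $\ell=\Gamma c$. Let $J_0$ and $J$ be the first $s$ and the first $\ell$ layers.

Fix $i$, and fix finitely many orthonormal bases of $\mathbb C^{n_i}$ whose rank-one projectors span the Hermitian matrices. Let $Z_t$ record a uniformly random one of these bases and the outcome of measuring layer $t$ in it. Let $\mathcal C$ consist of the last $c$ layers. By the chain rule,

$$\sum_{a<s}\mathrm I(Z_{a+1}:\mathcal C\mid Z_{\le a})\le c\log_2n_i.$$

By exchangeability, for $t=s+1$ and some $a<s$,

$$\mathbb E\,\mathrm I(Z_t:\mathcal C\mid Z_{\le a})\le(\log_2n_i)/\Lambda.$$

The measurement has a linear left inverse. Hence measuring layer $t$ shrinks the trace norm of a Hermitian matrix on $t$ and $\mathcal C$ by at most a factor depending on $n_i$ alone. Pinsker's inequality, (F1), and Jensen's inequality now give $\mathbb E\,\mathrm I(t:\mathcal C\mid Z_{\le a})\le\kappa$, where $\kappa\to0$ as $\Lambda\to\infty$, uniformly in $j$ and $\sigma_i$. Conditioning does not increase entropy, so

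$$\mathbb E\,H(t\mid Z_{\le s})\le\mathbb E\,H(t\mid\mathcal C,Z_{\le a})+\kappa\le d_i(c)+\kappa.$$

By exchangeability the same bound holds for every $t>s$.

Given the bases on $J_0$, let $\pi_{i,z}$ be the probability of the outcome $z$. Let $\omega_{i,z}$ be the product of the resulting conditional states of the individual layers in $J\setminus J_0$. Then

$$-\mathbb E\operatorname{Tr}\big((\sigma_i)_J\log_2\omega_i\big)\le s\log_2n_i+(\ell-s)(d_i(c)+\kappa),\qquad\mathbb E\,H\big((\sigma_i)_J\big)\ge\ell\,d_i(\ell).$$

Together with (2.5), this bounds the expected sum of the relative entropies by

$$\ell\,\big(2(\Lambda/\Gamma+1/B)\log_2N+k\kappa\big).$$

Choose $\Lambda$ and $B$, and then $\Gamma$, so that this is at most $\eta\ell$ and $\Lambda/\Gamma\le\eta$. Fix an ordering and bases that do at least as well as the expectation. Finally, $\ell\ge\frac12\Gamma^{1-B}j$. ∎

*Proof of Theorem 2.1.* Assume $T\ne0$. Choose $\xi\in(0,1)$ with $\sum_i(2\sqrt\xi)^{1/q_i}\le\frac12$, and fix $\eta>0$. Take $j$ as in Lemma 2.3, and let $g(T^j)$ be attained at the matrices $\sigma_i^{1/q_i}$, where the $\sigma_i$ are states.

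Apply Lemma 2.3, then (F2) to $(\sigma_i)_J$, and extend the resulting state to all layers by Uhlmann's theorem. We obtain states $\sigma_i'$ with

$$\|\sigma_i-\sigma_i'\|_1\le2\sqrt\xi,\qquad(\sigma_i')_J\preceq\alpha\omega_i,\qquad\alpha=(1-\xi)^{-1}2^{(\eta\ell+1)/\xi}.$$

By (F3) and (2.1), replacing all $\sigma_i$ by $\sigma_i'$ retains at least half of the value $g(T^j)$.

Each $\omega_i^{1/q_i}$ is a sum of at most $n_i^{|J_0|}$ tensor products of single-layer PSD matrices of $q_i$-norm at most one. Lemma 2.2 therefore gives

$$\tfrac12g(T^j)\le\alpha^kN^{\eta\ell}g(T)^\ell\,G(T)^{j-\ell}.$$

Now $g(T^j)=G(T)^je^{-o(j)}$ and $\ell\ge\lambda j$. Taking $\ell$th roots and letting $j\to\infty$, we get $G(T)\le(2^{k/\xi}N)^\eta g(T)$. Let $\eta\to0$. ∎

## 3. Locating a near-optimal solution

All spaces are real from now on.

### 3.1. Derived projectors

For a matrix $M\ne0$ and $a\ge1$, the *band projector* $\Pi_a$ projects onto the left singular vectors with singular values in $(2^{-a}\|M\|_F,\,2^{1-a}\|M\|_F]$. Thus

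$$\operatorname{rank}(\Pi_a)\,\|\Pi_aM\|_\infty^2\le4\|M\|_F^2.\tag{3.1}$$

If $M$ has at most $N^\nu$ rows, put $a_0=\lceil2\nu\log_2N\rceil$. Then

$$I=\Pi_1+\dots+\Pi_{a_0}+\Pi_\infty,\qquad\|\Pi_\infty M\|_F^2\le N^{-2\nu}\|M\|_F^2,\tag{3.2}$$

where the first equation defines $\Pi_\infty$.

Let $\mathcal D_0(S)$ consist of $S$ and the identity matrices of the $E_i$. Obtain $\mathcal D_{c+1}(S)$ by adding to $\mathcal D_c(S)$ every result of one of the following operations on its members:

1. take the tensor product of two members;
2. permute indices, or contract pairs of indices belonging to the same space $E_i$;
3. split the indices into rows and columns, and take a nonzero band projector.

Members of $\mathcal D_c(S)$ have at most $k2^c$ indices. For fixed $c$, there are $N^{O(1)}$ of them, and all can be computed in time $N^{O(1)}$.

For a PSD matrix $A$ on $E_i$ and $0\le\theta\le\frac12$, define

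$$|A|_{\theta,c}=\max_Q\left(\frac{\|QA^{\otimes j}Q\|_2}{(\operatorname{rank}Q)^\theta}\right)^{1/j}.$$

The maximum runs over all nonzero projectors $Q\in\mathcal D_c(S)$ acting on some power $E_i^{\otimes j}$. This quantity measures how well the computable projectors locate $A$. It is nondecreasing in $c$, and

$$n_i^{-\theta}\|A\|_2\le|A|_{\theta,c}\le\|A\|_2.\tag{3.3}$$

The operations do not depend on coordinates. So if $Q\in\mathcal D_c(S)$ acts on $E_i^{\otimes j}$, then $\mathcal D_{c_*}(S_Q)\subseteq\mathcal D_{c'}(S)$ under the natural embedding, with $c'$ depending only on $c$, $c_*$, and $k$. Consequently

$$|QA_i^{\otimes j}Q|_{\theta,c_*}\le|A_i|_{\theta,c'}^j,\qquad|A_l^{\otimes j}|_{\theta,c_*}\le|A_l|_{\theta,c'}^j\quad(l\ne i),\tag{3.4}$$

where the left sides refer to $S_Q$ and the right sides to $S$.

Given PSD matrices $A_l$ for $l\ne i$, their *gradient* in mode $i$ is the PSD matrix $Y$ with $\langle A_i,Y\rangle=S[A_1,\dots,A_k]$ for all $A_i$. The main result of this section follows.

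**Theorem 3.1.** *For $k\ge3$ and $\gamma>0$ there are constants $c$ and $C$ with the following property. For every nonzero tensor $T$ of order $k$ there exist*

- *PSD matrices $A_2,\dots,A_k$ with $\|A_l\|_2\le1$ and gradient $Y$ in mode 1,*
- *a PSD matrix $X$ with $\|X\|_2=1$, and*
- *a nonzero projector $Q\in\mathcal D_c(T)$ on some power $E_1^{\otimes j}$,*

*such that*

$$Y\succeq C^{-1}N^{-\gamma}G_0(T)\,X,\qquad\langle Q,X^{\otimes j}\rangle\ge\big(C^{-1}N^{-4\gamma}\big)^j\|Q\|_2.$$

The idea is that a solution which no derived projector locates would give rise, in a Kronecker power, to an equally good solution of larger rank. Theorem 2.1 rules this out once rank is rewarded.

### 3.2. An interpolation bound

We lower the exponent $\theta$ in small steps, starting from $\frac12$. The trade-off between dimension and mass resembles the log-density method for dense subgraphs [2].

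**Lemma 3.2.** *For each $\eta>0$ there are $c$ and $C$ such that, for all $S$ and all $A_l\succeq0$,*

$$S[A_1,\dots,A_k]\le CN^\eta\|S\|_F^2\prod_l|A_l|_{1/2,c}.$$

*Proof.* We prove the following by induction on $t$. If $\Theta\in\mathcal D_{c_0}(S)$ lies in $E_1^{\otimes\nu}\otimes\cdots\otimes E_t^{\otimes\nu}$, then

$$\Theta[A_1^{\otimes\nu},\dots,A_t^{\otimes\nu}]\le CN^\eta\|\Theta\|_F^2\prod_{l\le t}|A_l|^\nu_{1/2,c},\tag{3.5}$$

with $c$ and $C$ allowed to depend on $c_0$. For scalars ($t=0$) this is trivial.

For $t\ge1$, view $\Theta$ as a matrix with rows in $E_t^{\otimes\nu}$, and split it by (3.2) into pieces $\Theta_a=\Pi_a\Theta$. Write $A=A_t^{\otimes\nu}$ and $B=\bigotimes_{l<t}A_l^{\otimes\nu}$. Consider a band of rank $r$, and let $\Pi_a'$ be the corresponding band projector of $\Theta^T$. By (3.1),

$$\operatorname{Tr}(\Theta_a^TA\Theta_aB)\le4\|\Theta\|_F^2\cdot\frac{\|\Pi_aA\Pi_a\|_2}{\sqrt r}\cdot\frac{\|\Pi_a'B\Pi_a'\|_2}{\sqrt r}.$$

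The first fraction is at most $|A_t|^\nu_{1/2,c}$. For the second, regard $\Pi_a'$ as a tensor in $\bigotimes_{l<t}E_l^{\otimes2\nu}$. Then $\|\Pi_a'\|_F^2=r$ and

$$\|\Pi_a'B\Pi_a'\|_2^2=\Pi_a'[A_1^{\otimes2\nu},\dots,A_{t-1}^{\otimes2\nu}].$$

By induction the second fraction is at most $(CN^\eta)^{1/2}\prod_{l<t}|A_l|^\nu_{1/2,c}$.

The piece $\Theta_\infty$ obeys (3.5) with $CN^\eta$ replaced by 1, by (3.2) and (3.3). The square root of the left side of (3.5) is a seminorm in $\Theta$, and there are $O(1+\log N)$ pieces. This completes the induction. Take $\Theta=S$. ∎

Now consider bounds of the form

$$S[A_1,\dots,A_k]\le CN^\eta\,G_0(S)^{\beta}\,G_{1/2}(S)^{\beta'}\,\|S\|_F^{4\phi}\prod_ln_l^{e_l}|A_l|_{\theta_l,c},\tag{3.6}$$

where all exponents are nonnegative, $\beta+\beta'+2\phi=1$, and $\theta_l\le\frac12$. Call a choice of exponents *valid* if for every $\eta>0$ there are $c$ and $C\ge1$ such that (3.6) holds for all $S$ and all $A_l\succeq0$.

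**Lemma 3.3.** *Suppose a valid choice has $\theta_i=\phi$ and $e_i=h$, where $0<h\le\phi$. Then the choice obtained by setting $\theta_i=\phi-h$ and $e_i=0$ is also valid.*

*Proof.* Fix $\eta$, and let $c_*$ and $C$ be the constants of the given bound. Let $B$ be a large integer. Put $c_0=0$, and let $c_{b+1}\ge c_b$ be the value of $c'$ in (3.4) for $c=c_b$. Set

$$R=G_0(S)^\beta G_{1/2}(S)^{\beta'}\|S\|_F^{4\phi}\prod_{l\ne i}n_l^{e_l}|A_l|_{\theta_l,c_B}.$$

*The flat case.* Suppose that the $n_i$ singular values of $S$ in mode $i$ are within a factor 2 of each other. Then every projector $Q$ of rank $r$ on $E_i^{\otimes j}$ satisfies

$$\|S_Q\|_F^2\le r\,\big(4\|S\|_F^2/n_i\big)^j.\tag{3.7}$$

Let $Y$ be the gradient in mode $i$; we may assume $Y\neq0$. Put $\mu_b=|Y|_{\phi,c_b}$. By (3.3), $\mu_B\le N\mu_0$, so $\mu_{b+1}\le N^{1/B}\mu_b$ for some $b<B$.

Let $Q$ attain $\mu_b$, with rank $r$ on $E_i^{\otimes j}$. Evaluate $S_Q$ at $QY^{\otimes j}Q$ in mode $i$ and at $A_l^{\otimes j}$ in the other modes. The value is

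$$\|QY^{\otimes j}Q\|_2^2=\mu_b^{2j}r^{2\phi}.$$

Apply the given bound to $S_Q$, using (2.4), (3.4), and (3.7):

$$\mu_b^{2j}r^{2\phi}\le CN^{j\eta}R^j\,r^{2\phi}\,(4/n_i)^{2\phi j}\,r^h\,\mu_{b+1}^j.$$

The factors $r^{2\phi}$ cancel, and $r\le n_i^j$. Hence $\mu_b\le4CN^{\eta+1/B}R\,n_i^{h-2\phi}$. Two uses of (3.3) give

$$\langle A_i,Y\rangle\le n_i^{\phi-h}|A_i|_{\phi-h,0}\cdot n_i^\phi\mu_b\le4CN^{\eta+1/B}R\,|A_i|_{\phi-h,0}.$$

This is the required bound, because $\eta$ and $1/B$ are arbitrarily small.

*The general case.* Apply (3.2) to the unfolding of $S$ in mode $i$, with $\nu=1$. We have

$$A_i\preceq(a_0+1)\sum_a\Pi_aA_i\Pi_a,$$

where the sum includes $a=\infty$. For finite $a$, the restriction $S_{\Pi_a}$ is flat. By the flat case, (2.4), and (3.4), its term obeys the required bound after $c$ is enlarged.

By (3.3), the term $a=\infty$ is at most $N^{-3/2}\|S\|_F^2$ times the product of the quantities $|A_l|_{\theta_l,c}$ with the new exponents. This also obeys the required bound, since (2.2) and (2.3) give

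$$G_0(S)^\beta G_{1/2}(S)^{\beta'}\|S\|_F^{4\phi}\ge N^{-1/2}\|S\|_F^2.$$

The total loss $(a_0+1)^2$ is absorbed in $CN^\eta$. ∎

**Lemma 3.4.** *Let $\theta\le\frac12$ be a power of $\frac12$, and let $\eta>0$. There are $c$ and $C$ such that, for all $S$ and all $A_l\succeq0$,*

$$S[A_1,\dots,A_k]\le CN^\eta\,G_0(S)^{1-2\theta}\,G_{1/2}(S)^{2\theta}\,|A_1|_{\theta,c}\prod_{l>1}\|A_l\|_2.$$

*Proof.* Let $h\le\min\{\theta,\eta/2\}$ be a power of $\frac12$. By Lemma 3.2, the choice $\phi=\theta_l=\frac12$, $e_l=h$, $\beta=\beta'=0$ is valid.

Apply Lemma 3.3 to every mode, and then use

$$\|S\|_F^{4h}\le G_0(S)^{2h}\prod_ln_l^h,$$

which follows from (2.3). This lowers $\phi$ and all $\theta_l$ by $h$, raises $\beta$ by $2h$, and restores $e_l=h$. Repeat until $\phi=\theta$.

From then on, apply Lemma 3.3 only to the modes $l>1$, and use instead

$$\|S\|_F^{4h}\le G_{1/2}(S)^{2h}\prod_{l>1}n_l^h.$$

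When $\phi$ reaches 0, we have $\beta=1-2\theta$, $\beta'=2\theta$, $\theta_1=\theta$, and $\theta_l=0$ for $l>1$. All $e_l$ equal $h$, and they contribute $N^h\le N^{\eta/2}$. ∎

### 3.3. Proof of Theorem 3.1

Scale $T$ so that $G_0(T)=1$, and assume that $\gamma$ is a power of $\frac12$. We may assume that $N$ exceeds a suitable constant. For bounded $N$, take an optimal solution for $g_0(T)$, let $X$ project onto a top eigenvector of $Y$, and take $Q=I$. In this proof, $\log$ has base $N$.

*Step 1: choice of the reward.* For $\delta\le\frac14$ a power of $\frac12$, define

$$B=\frac1{\gamma\delta},\qquad\theta_b=(\gamma\delta)^{B+1-b}\quad(0\le b\le B),\qquad\delta^-=\theta_0.$$

By (2.2), $e(\delta)=\delta^{-1}\log G_\delta(T)$ lies in $[0,1]$. Iterate the map $\delta\mapsto\delta^-$, starting from $\frac14$. Within $1/\gamma$ steps we meet a $\delta$ with $e(\delta)\le e(\delta^-)+\gamma$. Fix this $\delta$. There are only finitely many possibilities for it, so all constants below are uniform.

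*Step 2: choice of the solution.* Let $A_1,\dots,A_k$ attain $g_{\delta^-}(T)$. Let $Y$ be the gradient in mode 1, with eigenvalues $y_1\ge y_2\ge\cdots$. By duality, $\|Y\|_q=g_{\delta^-}(T)$ for $1/q=\frac12+\delta^-$. Choose $r$ to maximize $y_rr^{1/q}$. Then Theorem 2.1 gives

$$y_r\,r^{1/2+\delta^-}\ge\frac{\|Y\|_q}{1+\ln N}\ge N^{-\gamma\delta^-}G_{\delta^-}(T).$$

On the other hand, $y_r\sqrt r\le\|Y\|_2\le G_0(T)=1$. Hence $\log r\ge e(\delta^-)-\gamma$, and so

$$\log G_\delta(T)\le\delta(\log r+2\gamma).\tag{3.8}$$

Also $y_r\sqrt r\ge N^{-2\delta^-}$. Let $P$ project onto $r$ leading eigenvectors of $Y$, and put $X=P/\sqrt r$. Then

$$Y\succeq N^{-2\delta^-}X,\tag{3.9}$$

which implies the first assertion of the theorem.

*Step 3: choice of the projector.* Put $c_0=0$. Given $c_b$, let $c_*$ be the constant of Lemma 3.4 for $\theta=\theta_{b+1}$ and $\eta=\theta_b$. Let $c_{b+1}\ge c_b$ be the value of $c'$ in (3.4) for $c=c_b$. By (3.3),

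$$f_b=-\theta_b^{-1}\log|X|_{\theta_b,c_b}\in[0,1].$$

So $f_b\le f_{b+1}+\gamma\delta$ for some $b<B$.

Let $Q$ attain $|X|_{\theta_b,c_b}$ on $E_1^{\otimes j}$. Write $\operatorname{rank}Q=R^j$ and $\|QX^{\otimes j}Q\|_2=\alpha^j$. Then $\alpha=R^{\theta_b}N^{-\theta_bf_b}$. Since $\alpha\le1\le R$,

$$\log R\le f_b,\qquad\alpha\ge N^{-\theta_b}.\tag{3.10}$$

*Step 4: the rank of $Q$ is nearly $r^j$ or less.* Evaluate $T_Q$ at $QX^{\otimes j}Q$ and the matrices $A_l^{\otimes j}$. By (3.9) and (3.10), the value is at least

$$(N^{-2\delta^-}\alpha^2)^j\ge N^{-4\theta_bj}.$$

By (2.4), $G_0(T_Q)\le1$ and $G_{1/2}(T_Q)\le(R^{1/2-\delta}G_\delta(T))^j$. Apply Lemma 3.4 to $T_Q$ with $\theta=\theta_{b+1}$ and $\eta=\theta_b$. We may assume that its constant $C$ is at most $N^{\theta_b}$. Taking logarithms, dividing by $j$, and using (3.4), (3.8), and (3.10), we get

$$-4\theta_b\le2\theta_b+\theta_{b+1}\big[(1-2\delta)f_b+2\delta(\log r+2\gamma)-f_{b+1}\big].$$

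Since $\theta_b=\gamma\delta\,\theta_{b+1}$ and $f_b-f_{b+1}\le\gamma\delta$, this gives $2\delta(f_b-\log r)\le11\gamma\delta$. Thus $R\le rN^{6\gamma}$.

The eigenvalues of $QP^{\otimes j}Q$ lie in $[0,1]$, so

$$\langle Q,P^{\otimes j}\rangle\ge\|QP^{\otimes j}Q\|_2^2=(\alpha^2r)^j.$$

Therefore

$$\frac{\langle Q,X^{\otimes j}\rangle}{\|Q\|_2}\ge\big(\alpha^2\sqrt{r/R}\,\big)^j\ge N^{-(2\theta_b+3\gamma)j}\ge N^{-4\gamma j}.\qquad∎$$

## 4. Approximation quality bounds

### 4.1. Gaussian contractions

We next recover a vector correlated with $X$ from the projector $Q$. Random contractions and favorable Gaussian events are familiar tools in tensor optimization and decomposition [12, 14]. Their cost here depends only on the correlation per layer.

Let $E$ be a Euclidean space and $\Phi\in E^{\otimes j}$. The *contraction procedure* is as follows.

1. Symmetrize $\Phi$, and choose $i\in\{1,\dots,j\}$ uniformly.
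2. Contract $i-1$ indices with independent standard Gaussian vectors. Regard the result as a matrix $M$ with rows in $E$.
3. Return $a=Mw/\|Mw\|$ for a standard Gaussian vector $w$, or an arbitrary unit vector if $Mw=0$.

**Lemma 4.1.** *Suppose $\|\Phi\|_F\le1$, $\|z\|=1$, and $|\langle\Phi,z^{\otimes j}\rangle|\ge\tau^j$, where $0<\tau\le1$. Then $|\langle a,z\rangle|\ge\tau/16$ with probability at least $(16j)^{-1}\exp(-32j^2\tau^{-4})$.*

*Proof.* Let $\Phi_t$ be the symmetrized tensor with $t$ indices contracted with $z$, and let $\varphi_t=\|\Phi_t\|_F$. Since $\varphi_j\tau^{-j}\ge1\ge\varphi_0$, the maximum of $\varphi_t\tau^{-t}$ over $0\le t\le j$ is attained at some $i\ge1$. The procedure chooses this $i$ with probability $1/j$.

Put $\zeta=32j\tau^{-4}$, and suppose for the moment that the $i-1$ Gaussian vectors have mean $\sqrt\zeta\,z$. Rescale $M$ by $\zeta^{-(i-1)/2}$, which does not change $a$. Expanding into orthogonal terms gives

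$$\mathbb E\|M-\Phi_{i-1}\|_F^2=\sum_{t=1}^{i-1}\binom{i-1}t\zeta^{-t}\varphi_{i-1-t}^2\le\frac{\varphi_i^2}{\tau^2}\left[\Big(1+\frac1{\zeta\tau^2}\Big)^j-1\right]\le\frac{\varphi_i^2}{16}.$$

With probability at least $\frac34$, the error is therefore at most $\varphi_i/2$. In that case $\|M^Tz\|\ge\varphi_i/2$ and $\|M\|_F\le2\varphi_i/\tau$.

With probability at least $\frac13$ over $w$, we have both $|\langle z,Mw\rangle|\ge\|M^Tz\|/2$ and $\|Mw\|\le2\|M\|_F$. These imply $|\langle a,z\rangle|\ge\tau/16$.

The desired event thus has probability at least $\frac14$ under the shifted distribution. The likelihood ratio of the shift has second moment $e^{\zeta(i-1)}$. By Cauchy–Schwarz, the event has probability at least $e^{-\zeta j}/16$ without the shift. ∎

### 4.2. Multilinear forms

**Theorem 4.2.** *Fix $k\ge3$ and $\epsilon>0$. There are a constant $C$ and a randomized polynomial time procedure with the following property. Given a real tensor $T$ of order $k$ and size $N$, it returns unit vectors $u_1,\dots,u_k$ such that, with probability at least $\exp(-CN^\epsilon)$,*

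$$|T(u_1,\dots,u_k)|\ge\frac{\|T\|}{C\,N^\epsilon\,(n_1\cdots n_{k-2})^{1/4}}.$$

*Proof.* Assume $T\ne0$, and apply Theorem 3.1 with $\gamma=\epsilon/(16k)$. The procedure eliminates the first mode as follows.

1. Choose uniformly a nonzero projector $Q\in\mathcal D_c(T)$ acting on a power $E_1^{\otimes j}$.
2. Regard $Q/\|Q\|_2$ as an element of $(E_1\otimes E_1)^{\otimes j}$, and run the contraction procedure to get a matrix $a$.
3. Choose $u_1$ uniformly from an orthonormal eigenbasis of $\hat a=(a+a^T)/2$.

Use Lemma 4.1 with $z=X$ and $\tau=C^{-1}N^{-4\gamma}$. With probability $\exp(-O(N^{16\gamma}))$ or more, we choose the projector of Theorem 3.1 and obtain $|\langle\hat a,X\rangle|\ge\tau/16$.

In that case the matrix absolute value satisfies $\langle|\hat a|,X\rangle\ge\tau/16$, and hence

$$\langle|\hat a|,Y\rangle\ge\Omega(N^{-5\gamma})\,G_0(T).$$

Since $\|\hat a\|_2\le1$, we have $\operatorname{Tr}|\hat a|\le\sqrt{n_1}$. So one of the $n_1$ eigenvectors $u_1$ satisfies

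$$u_1^TYu_1\ge\Omega(N^{-5\gamma}n_1^{-1/2})\,G_0(T).$$

The tensor $T'=T(u_1,\cdot,\dots,\cdot)$ then has

$$G_0(T')\ge T'[A_2,\dots,A_k]=u_1^TYu_1.$$

Repeat this step until a matrix remains. For a matrix, $G_0$ is the square of the largest singular value, and we return a top pair of singular vectors. All $k-2$ steps succeed with probability at least $\exp(-O(N^{16\gamma}))$. Then

$$|T(u_1,\dots,u_k)|^2\ge\Omega(N^{-5k\gamma})\,(n_1\cdots n_{k-2})^{-1/2}\,G_0(T).$$

The theorem follows from $G_0(T)\ge\|T\|^2$. ∎

### 4.3. Biquadratic forms

**Theorem 4.3.** *For every $\epsilon\in(0,1]$ there are a constant $C$ and a randomized algorithm for (1.1), with $n\le m$, running in time $\exp(O(m^\epsilon))$ in the real-number model. It always returns a feasible pair, and with probability at least $0.99$ this pair satisfies*

$$b(x,y)-p_{\min}\le\left(1-\frac1{C\,n^{1/2+\epsilon}}\right)(p_{\max}-p_{\min}).$$

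*Proof.* Put

$$\Delta=p_{\max}-p_{\min},\qquad\bar p=\frac1{nm}\sum_{i,j}b(e_i,e_j),$$

so that $p_{\min}\le\bar p\le p_{\max}$. Define

$$T(u,u',v,v')=\sum b_{ijkl}u_iv_ju_k'v_l'-\bar p\,\langle u,u'\rangle\langle v,v'\rangle.$$

This tensor is symmetric in $u,u'$ and in $v,v'$. On the feasible set, $T(x,x,y,y)=b(x,y)-\bar p$.

Given unit vectors $u,u',v,v'$, let $x$ be a unit eigenvector of $T(\cdot,\cdot,v,v')$ for an eigenvalue of largest modulus. Choose $y$ in the same way from $T(x,x,\cdot,\cdot)$. Then

$$|b(x,y)-\bar p|\ge|T(u,u',v,v')|.$$

In particular, $\|T\|=\max|b-\bar p|\ge\Delta/2$.

We claim that a polynomial time trial finds, with probability at least $\exp(-O(m^\epsilon))$, a feasible pair with

$$|b(x,y)-\bar p|\ge\frac{\Delta}{C\,n^{1/2+\epsilon}}.\tag{4.1}$$

If $n>m^\epsilon$, apply Theorem 4.2 with accuracy $\epsilon^2/4$, taking the two $x$-modes first. Here $N\le m^4$, so $N^{\epsilon^2/4}\le m^{\epsilon^2}\le n^\epsilon$. The claim follows.

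If $n\le m^\epsilon$, let $(x^*,y^*)$ maximize $|b-\bar p|$. A uniformly random unit vector $x$ lies within distance $\frac14$ of $x^*$ with probability at least $e^{-O(n)}$. Then $|T(x,x,y^*,y^*)|\ge\|T\|/2$, and choosing $y$ as above gives (4.1).

Run $\exp(O(m^\epsilon))$ independent trials, so that one of them satisfies (4.1) with probability at least $0.99$. Return the pair of smallest objective value among all trial outputs and all coordinate pairs $(e_i,e_j)$.

If the successful trial has $b(x,y)\le\bar p$, its value is at most $p_{\max}-\Delta/(Cn^{1/2+\epsilon})$. Otherwise (4.1) gives $\bar p\le p_{\max}-\Delta/(Cn^{1/2+\epsilon})$, and some coordinate pair has value at most $\bar p$. In both cases the returned pair satisfies the stated bound. ∎

*Remark.* Suppose the exponent $\frac12$ could be replaced by $\frac12-c$, for a fixed $c>0$ and every $\epsilon>0$. One could then detect a planted rank-one term of strength $n^{1-c/2}$ in a Gaussian fourth order tensor in time $\exp(O(n^\epsilon))$ for every $\epsilon>0$. The lower bounds of [8] indicate that sum of squares methods cannot do this. This is evidence that the exponent is optimal for such running times, but it is not a proof.

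## 5. Conclusion and open problems

We have shown that a feasible pair with ratio $\Omega(\min\{m,n\}^{-1/2-\epsilon})$ can be found for every biquadratic program by a randomized algorithm in time $\exp(O(\max\{m,n\}^\epsilon))$. The projectors used by the algorithm are computed in polynomial time. Only the number of Gaussian trials is superpolynomial. The constants grow very rapidly as $\epsilon\to0$, so the result is theoretical.

Can the Gaussian search be done in polynomial or quasi-polynomial time? Can the running time be made polynomial in $\max\{m,n\}$ and subexponential only in $\min\{m,n\}$? Does the method extend to several quadratic constraints on $x$ and $y$? We do not know the answers.

## References

[1] T. Ando, *Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$*, Math. Z., 197 (1988), pp. 403–409.

[2] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan, *Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph*, in Proc. STOC, 2010.

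[3] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Weak decoupling, polynomial folds, and approximate optimization over the sphere*, in Proc. FOCS, 2017.

[4] F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, Comm. Math. Phys., 353 (2017), pp. 469–506.

[5] I. Devetak, M. Junge, C. King, and M. B. Ruskai, *Multiplicativity of completely bounded $p$-norms implies a new additivity result*, Comm. Math. Phys., 266 (2006), pp. 37–63.

[6] *Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement*, preprint, arXiv:2612.47141.

[7] S. He, Z. Li, and S. Zhang, *Approximation algorithms for homogeneous polynomial optimization with quadratic constraints*, Math. Program., 125 (2010), pp. 353–383.

[8] S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, and D. Steurer, *The power of sum-of-squares for detecting hidden structures*, in Proc. FOCS, 2017.

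[9] S. B. Hopkins and S. Tiegel, *Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications*, preprint, arXiv:2605.25303.

[10] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan, *New SDP roundings and certifiable approximation for cubic optimization*, in Proc. SODA, 2024.

[11] R. Jain and A. Nayak, *Short proofs of the quantum substate theorem*, IEEE Trans. Inform. Theory, 58 (2012), pp. 3664–3669.

[12] S. Khot and A. Naor, *Linear equations modulo 2 and the $L_1$ diameter of convex bodies*, SIAM J. Comput., 38 (2008), pp. 1448–1463.

[13] C. Ling, J. Nie, L. Qi, and Y. Ye, *Biquadratic optimization over unit spheres and semidefinite programming relaxations*, SIAM J. Optim., 20 (2009), pp. 1286–1310.

[14] T. Ma, J. Shi, and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, in Proc. FOCS, 2016.

[15] A. M.-C. So, *Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems*, Math. Program., 129 (2011), pp. 357–382.

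[16] R. Tang, Y. Han, and A. R. Zhang, *From reverse detection–estimation gaps to computational lower bounds for norm approximation*, preprint, arXiv:2604.00966.

[17] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.

[18] A. Winter, *Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints*, Comm. Math. Phys., 347 (2016), pp. 291–313.
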